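# The Cost of Fixed Carriers in Horizontal Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizontal flow matching generates a tissue by moving and reweighting a fixed set of particles, called carriers. Its recovery guarantee, however, concerns Wasserstein–Fisher–Rao (WFR) geodesics along which mass splits freely. We determine the cost of this restriction for trajectories that reproduce two snapshots exactly, up to rigid motion. The snapshots have $n_0$ and $n_1$ cells of weight $1/n$. As $n\to\infty$, they converge to tissues whose optimal transport map and relative pose are nondegenerate.

The number of carriers needed to approach the optimal action is an explicit arithmetic function of the local fold change in abundance. It is asymptotic to $n_0$ without growth and to $n_0+n_1$ when the fold change has a continuous distribution. Under a further regularity condition on a fold change that varies across the tissue, removing $\eta n$ of these $n_0+n_1$ carriers raises the limiting action by $\Theta(\eta^6/\log(1/\eta))$ for small $\eta$. Under the same conditions, starting from $K$ equal copies of every cell costs $\Theta(K^{-2})$ for large $K$, and no fixed $K$ is optimal. The lower bounds hold for every pose, velocity field, and growth field.

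## 1 Introduction

A developing tissue grows at different rates in different places. Spatial transcriptomics observes it through snapshots of different cells, each recorded in its own frame. A generative model must connect these snapshots while accounting for movement, molecular change, and uneven growth.

WFR transport assigns an action to all three changes (Chizat et al., 2018; Liero et al., 2018), and its geodesics can be learned by regression (Peng et al., 2026). Wang et al. (2026) remove shared rigid motion from this action. They prove that the resulting dynamic problem equals an endpoint alignment problem, and that ideal regression recovers its solution. Their model, HORIZON, integrates the learned fields on a fixed set of weighted carriers.

An optimal path may send one cell to several destinations, which a single carrier cannot do. Wang et al. point out this gap and propose replacing each initial cell by $K$ jittered copies of equal weight. They do not quantify how many carriers their optimal paths require. In balanced transport between equally many cells, Birkhoff's theorem shows that one carrier per cell is enough. With growth, the standard forest argument gives $n_0+n_1$ carriers, and it does not say whether fewer would do almost as well.

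We answer this question for large, equally weighted snapshots that must be reproduced exactly. Saving a carrier requires a group of $k$ source cells and $p$ target cells that exchanges no mass with the rest. The fold change of that group is the rational number $p/k$, so the cost of saving carriers is a problem of Diophantine approximation. We make three contributions, all for nondegenerate transitions in the sense of Section 3.3.

- We compute the asymptotic number of carriers needed to reach the optimal action. Only regions where the fold change is exactly rational save carriers (Theorem 3).
- For graded growth, defined in Section 4.2, we prove matching bounds of order $\eta^6/\log(1/\eta)$ on the cost of saving $\eta n$ carriers (Theorem 4). Uniform growth can be more expensive, with order $\eta^4$ (Proposition 5).
- When the fold change has a density, $K$ equal copies per cell leave an excess action of order $K^{-2}$ (Theorem 6), although $n_0+n_1$ carriers with unequal weights leave none.

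## 2 Related work

**Unbalanced transport for cell dynamics.** Chizat et al. (2018) and Liero et al. (2018) established the static and dynamic forms of WFR transport. Its optimal maps and their potentials are studied by Gallouët et al. (2021) and Liero et al. (2023), and our examples use this known form of the map. Toukam et al. (2026) remove rigid motion from the balanced action, and Wang et al. (2026) do so for WFR. Ying et al. (2026) model growth by discrete branching. We keep the quotient WFR action and restrict the number of weighted particles that realize it.

**Sparse transport plans.** A transportation problem has an optimal plan supported on a forest (Peyré and Cuturi, 2019, Proposition 3.4). For uniform measures of equal size, it has an optimal permutation (Birkhoff, 1946). The closest earlier result is that of Hosseini and Steinerberger (2022). They show that splitting each source into $n_1/\gcd(n_0,n_1)$ equal parts solves the balanced problem exactly (see also Johnson and Steinerberger, 2023). Under WFR, a local fold change replaces the single ratio $n_1/n_0$, and it can be altered at a price.

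Liu et al. (2023) and Manupriya et al. (2024) give algorithms for cardinality constraints in other balanced and unbalanced formulations. Auricchio et al. (2026) use sparsity to accelerate unbalanced solvers. Unbalanced quantization limits the number of atoms in an approximating measure (Bourne et al., 2018), whereas both endpoints are prescribed here. We know of no earlier lower bound on the WFR cost of a support constraint.

**Electrical networks and rational approximation.** Our lower bound uses the cutset argument of Nash-Williams (1959), and our upper bound uses the monotone coupling on the line and Farey fractions. The new step is an arithmetic estimate for cuts. Nested sets of cells have distinct integer counts, so only a few of them can be nearly balanced in mass.

## 3 Tissue dynamics on a fixed set of carriers

### 3.1 Tissue measures

A cell state $z=(x,q)\in\mathcal Z=\mathbb R^{d_x}\times\mathbb R^{d_q}$ consists of a position and a molecular state. A tissue is a finite measure $\mu$ with mass $|\mu|$. A pose $h=(R,b)\in\mathrm{SE}(d_x)$ acts by $hz=(Rx+b,q)$, and we put $|h|=|R-I|+|b|$. A rigid field is $\xi(z)=(a+\Omega x,0)$ with $\Omega$ skew.

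We rescale states so that the distance $d_\Lambda/(2\delta)$ of Wang et al. becomes $|z-w|$, and we divide actions by $2\delta^2$. Write $\kappa(z,w)=\cos\min\{|z-w|,\pi\}$. A *plan* between $\mu$ and $\nu$ is a finite measure $P$ on quadruples $(z,a,w,b)$ with $a,b\ge0$, whose $a$-weighted $z$-marginal is $\mu$ and whose $b$-weighted $w$-marginal is $\nu$. Liero et al. (2018, Section 7) prove that

$$\mathrm{WFR}^2(\mu,\nu)=\min_P\int\big[a+b-2\sqrt{ab}\,\kappa(z,w)\big]\,dP \tag{1}$$

and that WFR is a metric inducing weak convergence. The quotient distance is $\overline{\mathrm{WFR}}(\mu,\nu)=\inf_h\mathrm{WFR}(\mu,h_\#\nu)$.

### 3.2 Restricting the action to carriers

A trajectory with $N$ carriers is $\rho_t=\sum_{e=1}^N m_e(t)\delta_{z_e(t)}$, where $\sqrt{m_e}$ and $z_e$ are absolutely continuous. Define

$$\mathcal A_N(\mu,\nu)=\inf\int_0^1\sum_{e=1}^N\Big[\Big(\tfrac{d}{dt}\sqrt{m_e}\Big)^2+m_e\,|\dot z_e-\xi_t(z_e)|^2\Big]dt. \tag{2}$$

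The infimum runs over time-integrable rigid fields $\xi_t$ and over trajectories from $\mu$ to any rigid copy of $\nu$. It is $+\infty$ if there is no such trajectory. When the carriers follow common velocity and growth fields, the integral is the quotient action of Wang et al.

The following statement collects standard facts.

**Proposition 1 (Static form and forest bound).** *For finite atomic measures, $\mathcal A_N(\mu,\nu)$ is the infimum of the integral in (1) over poses $h$ and plans between $\mu$ and $h_\#\nu$ with at most $N$ atoms. If the two measures have $L$ atoms in total, then (1) has a minimizer with at most $L$ atoms, and with at most $L-1$ if $\kappa>0$ for some source and target. In particular, $\mathcal A_L=\overline{\mathrm{WFR}}{}^2$.*

### 3.3 Nondegenerate transitions

Let $\mu\ne0$ have compact support $\mathcal X$. We write $f\asymp g$ when $cg\le f\le Cg$ for positive constants $c,C$. The pair $(\mu,\nu)$ is a *nondegenerate transition* if it satisfies two conditions.

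**(N1)** There are an injective Lipschitz map $T:\mathcal X\to\mathcal Z$ and positive Lipschitz functions $u,v$ on $\mathcal X$ such that, with $\alpha=u/v$,

$$\nu=T_\#(\alpha\mu),\qquad \sqrt{u(z)v(w)}-\kappa(z,Tw)\asymp|z-w|^2\quad(z,w\in\mathcal X).$$

**(N2)** For some $c>0$ and all poses $h$,

$$\mathrm{WFR}^2(\mu,h_\#\nu)\ge \mathrm{WFR}^2(\mu,\nu)+c\min\{1,|h|^2\}.$$

In (N1), $1-u$ and $1-v$ are optimal dual potentials whose slack grows quadratically away from the graph of $T$. The optimal path carries $z$ to $Tz$ and multiplies its abundance by the *fold change* $\alpha(z)$. Condition (N2) says that the pose is well identified. Taking that pose to be the identity only fixes a frame.

**Proposition 2 (Short horizontal geodesics are nondegenerate).** *Let $\mu$ have compact support and be fixed by no pose other than the identity. Let $\varphi$ be a smooth function on $\mathcal Z$ with $\int\nabla\varphi\cdot\xi\,d\mu=0$ for every rigid field $\xi$. Put*

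$$u=1+2\epsilon\varphi,\quad V=\frac{\epsilon\nabla\varphi}{u},\quad Tz=z+\frac{\arctan|V|}{|V|}V,\quad \alpha=u^2(1+|V|^2).$$

*Then $(\mu,T_\#(\alpha\mu))$ is nondegenerate for all sufficiently small $\epsilon>0$.*

The conditions therefore hold along every smooth horizontal direction from every compactly supported asymmetric tissue. No density on $\mathcal Z$ is needed, so the molecular state may be a function of position.

We observe the transition through snapshots

$$\mu_n=\frac1n\sum_{i=1}^{n_0}\delta_{z_i},\qquad \nu_n=\frac1n\sum_{j=1}^{n_1}\delta_{Tw_j},\qquad z_i,w_j\in\mathcal X.$$

We assume that the cells within each snapshot are distinct, and that $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. For an atomless tissue, independent samples of sizes $n_0\sim n|\mu|$ and $n_1\sim n|\nu|$ have these properties almost surely. The excess actions below are unchanged if either snapshot is recorded in another frame.

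## 4 The cost of a carrier budget

By Proposition 1, $n_0+n_1$ carriers attain the optimal action. We study the excess action when $\eta n$ of them are removed:

$$\mathcal E_n(\eta)=\mathcal A_{\lfloor n_0+n_1-\eta n\rfloor}(\mu_n,\nu_n)-\overline{\mathrm{WFR}}{}^2(\mu_n,\nu_n).$$

All statements concern snapshots as in Section 3.3. Constants depend only on the limiting transition. The proofs are in Appendix A.

### 4.1 An arithmetic threshold

**Theorem 3 (The number of carriers).** *For a nondegenerate transition, let*

$$\eta^\star=\sum_{p/k}\frac{\mu\{\alpha=p/k\}}{k},$$

*where the sum runs over positive fractions in lowest terms. If $\eta<\eta^\star$, then $\mathcal E_n(\eta)\to0$. If $\eta>\eta^\star$, then $\liminf_n\mathcal E_n(\eta)>0$.*

The threshold is thus $n_0+n_1-\eta^\star n$ carriers. Without growth, $\alpha=1$ and this number is asymptotic to $n_0$, as in Birkhoff's theorem. If the law of $\alpha$ has no atoms, it is $n_0+n_1$. Arbitrarily weak differential growth can therefore double the requirement.

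### 4.2 Graded growth

We say that growth is *graded* if two conditions hold. First, $\alpha_\#\mu$ has a density in $L^3(\mathbb R)$. Second, $\mathcal X$ contains a piece of a $C^1$ submanifold on which $\alpha$ is $C^1$ with nonzero differential and $\mu$ dominates a positive multiple of volume.

For example, let positions be uniform on a scalene triangle with centroid $\bar x$, and let the molecular state be any $C^1$ function of position. Proposition 2 applies to $\varphi=|x-\bar x|^2$, which expands the tissue and makes its periphery grow fastest. Here $\alpha=(1+2\epsilon\varphi)^2+4\epsilon^2\varphi$ has a bounded density, and growth is graded.

**Theorem 4 (The sixth-power law).** *For a nondegenerate transition with graded growth, there are $c,C,\eta_0>0$ such that, for $0<\eta\le\eta_0$,*

$$c\,\frac{\eta^6}{\log(1/\eta)}\le\liminf_{n\to\infty}\mathcal E_n(\eta)\le\limsup_{n\to\infty}\mathcal E_n(\eta)\le C\,\frac{\eta^6}{\log(1/\eta)}.$$

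The order is the same in every spatial and molecular dimension.

Informally, saving $\eta n$ carriers requires that many closed groups, of about $Q=1/\eta$ cells each. Fractions with denominators of order $Q$ are about $Q^{-2}$ apart. A group attains a rational fold change by stretching over a range of that width in $\alpha$. The smallest masses crossing its cuts are of order $1/Q,2/Q,\dots$, so it acts as a chain of resistance $Q\log Q$. Stretching it costs $Q^{-4}/(Q\log Q)$. There are about $n/Q$ groups, and their cells have weight $1/n$.

The variation of $\alpha$ is essential. Write $\|t\|$ for the distance from $t$ to the nearest integer, and call $t$ badly approximable if $\inf_{k\ge1}k\|kt\|>0$.

**Proposition 5 (Uniform growth).** *If a nondegenerate transition has a constant, badly approximable fold change, then the bounds of Theorem 4 hold with $\eta^4$ in place of $\eta^6/\log(1/\eta)$.*

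Proposition 2 with constant $\varphi$ supplies such transitions.

### 4.3 Equal copies of each cell

Now require that each source cell start exactly $K$ carriers of weight $1/(Kn)$, and that there be no other carriers. Let $\mathcal E_n^{(K)}$ be the resulting infimum in (2) minus $\overline{\mathrm{WFR}}{}^2(\mu_n,\nu_n)$.

**Theorem 6 (Equal replication).** *For a nondegenerate transition in which $\alpha_\#\mu$ has a density, there are $c,C,K_0>0$ such that*

$$\liminf_{n\to\infty}\mathcal E_n^{(K)}\ge\frac{c}{K^2}\quad(K\ge1),\qquad \limsup_{n\to\infty}\mathcal E_n^{(K)}\le\frac{C}{K^2}\quad(K\ge K_0).$$

A small limiting excess $\varepsilon$ thus requires order $\varepsilon^{-1/2}$ equal copies per cell. With unequal weights, an average of $1+n_1/n_0$ carriers per source cell gives zero excess.

## 5 Consequences for HORIZON

**Generation from a fixed set of carriers.** The lower bounds allow arbitrary carrier paths and poses. They therefore apply to any network whose integrated trajectory reproduces both snapshots. Under the hypotheses of Theorem 4, the identity between the dynamic and static problems (Wang et al., 2026, Theorem 2) does not survive a reduction of the $n_0+n_1$ carriers by any fixed fraction.

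**Jittered copies.** The lower bounds persist if the initial carriers are displaced by a mass-weighted mean distance that tends to zero. Indeed, $\kappa$ is bounded and Lipschitz, so by Cauchy–Schwarz such a displacement changes the integral in (1) by $o(1)$. The loss in Theorem 6 comes from the equal weights.

**Observed splitting.** Wang et al. report 2.1 to 5.8 targets per source cell in their fitted couplings. On all 15 intervals, the reported value is between 1.03 and 1.27 times $1+n_1/n_0$. This is consistent with Theorem 3, although their couplings are approximate and we have not checked our hypotheses on those data.

## 6 Discussion and conclusion

A fixed set of carriers turns local growth into an arithmetic constraint. For nondegenerate transitions, this constraint determines how many carriers are needed. It also determines the order of the excess action under graded growth and under equal replication. The comparison suggests allocating carriers according to the coupling, with unequal weights.

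**Limitations.** The results concern exact reconstruction of equally weighted cells. They do not bound the error of a model that only approximates the target in a weak metric. We let $n\to\infty$ before $\eta\to0$ or $K\to\infty$, and we do not identify the leading constants. The upper bounds steer carriers individually and do not assert that a trained network finds these paths.

## A Proofs and supplementary results

Constants $c,C>0$ may change from line to line. The notation $o(1)$ refers to $n\to\infty$. If $a=0$ or $b=0$ in a plan, the corresponding state does not affect the cost, and we place it at an arbitrary cell.

### A.1 Proof of Proposition 1

*Proof.* Following Wang et al. (2026), view a trajectory from the frame generated by $\xi_t$. It then ends at some $h_\#\nu$, and each carrier contributes $\int[(\tfrac{d}{dt}\sqrt m)^2+m|\dot z|^2]\,dt$. This is the energy of a curve in the metric cone over $\mathcal Z$. Its infimum between $(z,a)$ and $(w,b)$ is the squared cone distance $a+b-2\sqrt{ab}\,\kappa(z,w)$. Minimizing each carrier separately proves the first assertion. The same argument applies when the initial carriers are prescribed.

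For the second assertion, take an optimal coupling $\gamma$ in the entropy-transport form of WFR. By Wang et al. (2026, Proposition A.2), any such coupling gives a minimizer of (1) with one atom for each positive entry, zero row, and zero column.

With the marginals of $\gamma$ fixed, the entropy-transport objective is linear in $\gamma$. We may therefore choose $\gamma$ to be a vertex of a transportation polytope, and its support is then a forest. The number of edges and isolated vertices of this forest is $L$ minus the number of components that contain an edge.

If some pair has $\kappa>0$, the minimum in (1) is less than $|\mu|+|\nu|$. Hence $\gamma\ne0$, and at least one component contains an edge. ∎

### A.2 The defect of a plan

Assume (N1). We label the target state $Tw$ by $w\in\mathcal X$, and each source state by itself. Put $\omega=\alpha\mu$ and $\omega_n=n^{-1}\sum_j\delta_{w_j}$. Since $T$ is a homeomorphism onto its image, $\omega_n\to\omega$.

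For measures $\mu',\omega'$ on $\mathcal X$ and a plan $P$ between them, define

$$\mathrm{cost}_h(P)=\int\big[a+b-2\sqrt{ab}\,\kappa(z,hTw)\big]dP,$$

$$D(\mu',\omega')=\int(1-u)\,d\mu'+\int(1-v)\,d\omega',\qquad \Gamma(\mu',\omega')=\mathrm{WFR}^2(\mu',T_\#\omega')-D(\mu',\omega').$$

The functional $\Gamma$ is weakly continuous and homogeneous of degree one. The *defect* of a quadruple is

$$\Delta(z,a,w,b)=\big(\sqrt{\alpha(z)a}-\sqrt b\big)^2+(a+b)|z-w|^2 .$$

**Lemma A.1 (Excess at the optimal pose).** *Under (N1), $\mathrm{cost}_{\mathrm{id}}(P)-D(\mu',\omega')\asymp\int\Delta\,dP$. Replacing $\alpha(z)$ by $\alpha(w)$ changes $\Delta$ by at most a constant factor.*

*Proof.* Put $A=u(z)a$ and $B=v(w)b$. Expanding the square gives

$$\mathrm{cost}_h(P)-D(\mu',\omega')=\int\Big[(\sqrt A-\sqrt B)^2+2\sqrt{AB}\Big(1-\frac{\kappa(z,hTw)}{\sqrt{u(z)v(w)}}\Big)\Big]dP. \tag{3}$$

For $h=\mathrm{id}$, the integrand is comparable to $(\sqrt A-\sqrt B)^2+\sqrt{AB}\,|z-w|^2$ by (N1). Since $A+B=(\sqrt A-\sqrt B)^2+2\sqrt{AB}$ and $\mathcal X$ is bounded, it is also comparable to $(\sqrt A-\sqrt B)^2+(a+b)|z-w|^2$.

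Replacing $v(w)$ by $v(z)$, or $u(z)$ by $u(w)$, changes $\sqrt A-\sqrt B$ by $O(\sqrt{a+b}\,|z-w|)$. These two replacements give the two forms of $\Delta$. ∎

If $\Pi$ is an ordinary coupling of $\alpha\mu'$ and $\omega'$, then setting $a=1/\alpha(z)$ and $b=1$ turns it into a plan. Hence

$$0\le\Gamma(\mu',\omega')\le C\int|z-w|^2\,d\Pi. \tag{4}$$

In particular, the diagonal coupling gives a plan $P^\star$ between $\mu$ and $\omega$ with zero defect, and $W:=\mathrm{WFR}^2(\mu,\nu)=D(\mu,\omega)$.

The triangle inequality gives, uniformly in $h$,

$$|\mathrm{WFR}(\mu_n,h_\#\nu_n)-\mathrm{WFR}(\mu,h_\#\nu)|\le\mathrm{WFR}(\mu_n,\mu)+\mathrm{WFR}(\nu_n,\nu)=o(1). \tag{5}$$

These distances are uniformly bounded. Under (N2), both $\overline{\mathrm{WFR}}{}^2(\mu_n,\nu_n)$ and $D(\mu_n,\omega_n)$ therefore tend to $W$.

**Lemma A.2 (Excess at an arbitrary pose).** *For a nondegenerate transition, uniformly over poses $h$ and plans $P$ between $\mu_n$ and $\omega_n$,*

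$$\int\Delta\,dP\le C\big[\mathrm{cost}_h(P)-\overline{\mathrm{WFR}}{}^2(\mu_n,\nu_n)\big]+o(1).$$

*Proof.* Write $J$ for the left side, $E$ for the bracket, and $r=|h|$. By (5) and (N2),

$$\min\{1,r^2\}\le CE+o(1). \tag{6}$$

Since $\Delta\le C(a+b)$, we have $J\le C$, and (6) settles the case $r\ge1$.

Suppose $r\le1$, and put

$$\psi_h(w)=\alpha(w)^{-1/2}\,\nabla_2\kappa(w,Tw)\cdot(hTw-Tw).$$

The kernel $\kappa$ has a Lipschitz gradient, so

$$\kappa(z,hTw)-\kappa(z,Tw)=\sqrt{\alpha(w)}\,\psi_h(w)+O(r|z-w|+r^2).$$

Also, $\sqrt{\alpha(w)ab}=b+\sqrt b\,(\sqrt{\alpha(w)a}-\sqrt b)$ and $|\psi_h|\le Cr$. Cauchy–Schwarz and Lemma A.1 now give

$$\mathrm{cost}_{\mathrm{id}}(P)-\mathrm{cost}_h(P)=2\int\psi_h\,d\omega_n+O(r\sqrt J+r^2).$$

The same computation applies to $P^\star$, with $\omega$ in place of $\omega_n$ and with zero defect. Its left side is then nonpositive by (N2), so $\int\psi_h\,d\omega\le Cr^2$.

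The functions $\psi_h$ lie in a bounded subset of a finite-dimensional space of continuous functions. Thus $\int\psi_h\,d\omega_n\le Cr^2+o(1)$ uniformly, and

$$cJ\le\mathrm{cost}_{\mathrm{id}}(P)-D(\mu_n,\omega_n)\le E+C(r\sqrt J+r^2)+o(1).$$

Young's inequality and (6) finish the proof. ∎

### A.3 Proof of Proposition 2

*Proof.* All constants in this proof are independent of small $\epsilon$. On a ball containing $\mathcal X$, the map $T$ is $O(\epsilon)$-close to the identity in $C^1$, so it is injective. Put $v=1/(u(1+|V|^2))$. Then $\alpha=u/v$ and $\sqrt{u(w)v(w)}=\cos|Tw-w|$.

*Expansion of the slack.* For $z,w\in\mathcal X$ and $|\zeta|\le1$, we claim that

$$1-\frac{\kappa(z,Tw+\zeta)}{\sqrt{u(z)v(w)}}=1-\kappa(z,w+\zeta)+V(w)\cdot\zeta+O\big(\epsilon(|z-w|^2+|\zeta|^2)\big). \tag{7}$$

Fix $w$, and consider the left side minus $1-\kappa(z,w+\zeta)$. It has $C^2$ norm $O(\epsilon)$ on $\{|z-w|\le1,\ |\zeta|\le1\}$, and it vanishes at $(z,\zeta)=(w,0)$. At that point its $z$-gradient is zero and its $\zeta$-gradient is $V(w)$, because

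$$\nabla_1\kappa(w,Tw)=-\nabla_2\kappa(w,Tw)=\kappa(w,Tw)V(w),\qquad \frac{\nabla u}{2u}=V.$$

Taylor's theorem proves (7) for $|z-w|\le1$. For $|z-w|>1$, it suffices that the difference and $V$ are both $O(\epsilon)$.

Since $1-\kappa(z,w)\asymp|z-w|^2$ on bounded sets, the case $\zeta=0$ gives (N1).

*Small poses.* Let $r=|h|$ be small, and take $\zeta=hTw-Tw=hw-w+O(\epsilon r)$. The right side of (7) is then at least

$$c|z-hw|^2+V(w)\cdot\zeta-C\epsilon r^2.$$

Let $P$ be any plan between $\mu$ and $\omega$. Its $A$-weighted and $B$-weighted marginals both equal $\sigma=u\mu$. Put

$$J_h=\int\big[(\sqrt A-\sqrt B)^2+\sqrt{AB}\,|z-hw|^2\big]dP.$$

Use (3), and replace $\sqrt{AB}$ by $B$ in the linear term. Cauchy–Schwarz gives

$$\mathrm{cost}_h(P)-W\ge cJ_h+2\int V\cdot\zeta\,d\sigma-C\epsilon r\sqrt{J_h}-C\epsilon r^2 .$$

On bounded sets, $hz-z=\xi(z)+O(r^2)$, where $\xi(z)=(b+\tfrac12(R-R^\top)x,0)$ is a rigid field with $|\xi|\asymp r$. Since $Tw-w$ is parallel to $\nabla\varphi(w)$, skewness gives $\nabla\varphi(w)\cdot\xi(Tw)=\nabla\varphi(w)\cdot\xi(w)$. The hypothesis on $\varphi$ therefore yields $\int V\cdot\zeta\,d\sigma=O(\epsilon r^2)$. Hence

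$$\mathrm{cost}_h(P)-W\ge cJ_h-C\epsilon r^2. \tag{8}$$

If $\int\nabla f\cdot\xi\,d\mu=0$ for all test functions $f$, then the flow of $\xi$ preserves $\mu$, so $\xi=0$. Rigid fields form a finite-dimensional space. There are thus finitely many test functions $f_i$ with $\max_i|\int\nabla f_i\cdot\xi\,d\mu|\ge c|\xi|$ for every rigid $\xi$.

For $r\le r_0$, with $r_0$ and $\epsilon$ small, it follows that

$$cr\le\max_i\Big|\int(f_i\circ h-f_i)\,d\sigma\Big|\le C\int\big[|A-B|+\sqrt{AB}\,|z-hw|\big]dP\le C\sqrt{J_h}.$$

Together with (8), this proves (N2) for $|h|\le r_0$.

*Other poses.* On $\{|h|\ge r_0\}$, the function $\mathrm{WFR}^2(\mu,h_\#\mu)$ is continuous and positive, and it equals $2|\mu|$ for large translations. Its infimum there is therefore positive. Since $\mathrm{WFR}(\mu,\nu)\to0$ as $\epsilon\to0$, the triangle inequality gives (N2) on this set too. ∎

### A.4 The defect of a component

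Write a finite plan between the snapshots as $n^{-1}\sum_e\delta_{(z_e,a_e,w_e,b_e)}$. The $a_e$ sum to one at each source, and the $b_e$ sum to one at each target. Regard the carriers as the edges of a bipartite multigraph on the $n_0+n_1$ cells.

A graph with $N$ edges on these cells has at least $n_0+n_1-N$ components. Every plan admitted in $\mathcal E_n(\eta)$ thus has at least $\eta n$ components, and each contains a source and a target. For a component $\mathcal C$, let $\Delta(\mathcal C)$ be the sum of the defects of its edges. Define

$$\theta_k(t)=\min_{1\le i\le k}\|it\|.$$

**Lemma A.3 (Arithmetic cut bound).** *Suppose that $\mathcal C$ has at most $L$ cells, of which $k$ are sources. If $z_0$ is the label of any of its cells, then*

$$\Delta(\mathcal C)\ge c\,\frac{\theta_k(\alpha(z_0))^3}{L^2\log(2L)}.$$

*Proof.* Put $t=\alpha(z_0)$ and $\theta=\theta_k(t)\le\frac12$, and assume $\theta>0$. Give edge $e$ the weight $\sigma_e=\sqrt{\alpha(z_e)a_eb_e}$. For a set $U$ of cells of $\mathcal C$, let $\mathrm{cut}(U)$ be the total weight of the edges with exactly one end in $U$.

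*Mass balance.* Suppose that $U$ contains $j$ targets. Sum $\alpha(z_e)a_e$ over the edges at its sources, and subtract the sum of $b_e$ over the edges at its targets. Since $\sigma_e$ lies between $\alpha(z_e)a_e$ and $b_e$, we obtain

$$\Big|\sum_{\text{sources }z\in U}\alpha(z)-j\Big|\le\mathrm{cut}(U)+\sum_{e\in\mathcal C}|\alpha(z_e)a_e-b_e|\le\mathrm{cut}(U)+C\sqrt{L\,\Delta(\mathcal C)}. \tag{9}$$

The last step is Cauchy–Schwarz. If the final term exceeds $\theta/4$, then $\Delta(\mathcal C)\ge c\theta^2/L$, which implies the claim. Assume that it does not.

*Nested cuts.* Let $\ell\ge1$ be a Lipschitz constant of $\alpha$, and put $r_*=\theta/(4\ell L)$. List the distinct distances below $r_*$ from $z_0$ to labels in $\mathcal C$ as $0=r_1<\dots<r_M$, and put $r_{M+1}=r_*$. Let $U_m$ consist of the cells of $\mathcal C$ whose labels are within distance $r_m$ of $z_0$. Suppose it has $i_m$ sources and $j_m$ targets, and put $y_m=i_mt-j_m$.

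The sets $U_1,\dots,U_M$ are nonempty and strictly increasing. Any difference of two of the numbers $0,y_1,\dots,y_M$ thus has the form $it-j$ with $(i,j)\ne(0,0)$ and $|i|\le k$. These numbers are therefore pairwise at least $\theta$ apart, which gives

$$|y_m|\ge\theta,\qquad\sum_{m=1}^M\frac1{|y_m|}\le\frac2\theta\sum_{s=1}^{L}\frac1s\le\frac{C\log(2L)}{\theta}.$$

The sum of $\alpha$ over the sources of $U_m$ differs from $i_mt$ by at most $\theta/4$. Hence (9) gives $\mathrm{cut}(U_m)\ge|y_m|-\theta/2\ge|y_m|/2$.

*Summing the cuts.* The length $|z_e-w_e|$ is at least the sum of $r_{m+1}-r_m$ over the cuts crossed by $e$. Its square is at least the sum of their squares. By Cauchy–Schwarz,

$$C\Delta(\mathcal C)\ge\sum_{e\in\mathcal C}\sigma_e|z_e-w_e|^2\ge\sum_{m=1}^M\mathrm{cut}(U_m)(r_{m+1}-r_m)^2\ge\frac{r_*^2}{\sum_m 1/\mathrm{cut}(U_m)}\ge\frac{c\,\theta^3}{L^2\log(2L)}.$$

This is the claimed bound. ∎

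### A.5 Assembling trajectories from blocks

A *block* is a tuple $\mathcal B=(z_1,\dots,z_k;w_1,\dots,w_p)$ of points of $\mathcal X$, with $k,p\ge1$, in which some $w_j$ equals some $z_i$. Put $\mu_{\mathcal B}=\sum_i\delta_{z_i}$ and $\omega_{\mathcal B}=\sum_j\delta_{w_j}$.

**Lemma A.4 (Each block saves a carrier).** *Consider a nondegenerate transition. Let $\Lambda$ be a finite measure on blocks of bounded size such that*

$$\mu_\Lambda:=\int\mu_{\mathcal B}\,d\Lambda\le\mu,\qquad\omega_\Lambda:=\int\omega_{\mathcal B}\,d\Lambda\le\omega.$$

*Then, for every $\eta<|\Lambda|$,*

$$\limsup_n\mathcal E_n(\eta)\le\int\Gamma(\mu_{\mathcal B},\omega_{\mathcal B})\,d\Lambda+\Gamma(\mu-\mu_\Lambda,\omega-\omega_\Lambda).$$

*Proof.* Fix $\varepsilon>0$. Partition $\mathcal X$ into finitely many $\mu$-continuity sets of diameter at most $\varepsilon$. The pattern of a block records $k$, $p$, and the piece containing each entry.

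For each pattern $\pi$, choose $\lfloor(1-\varepsilon)n\Lambda(\pi)\rfloor$ tuples of cells with that pattern. From a piece $S$, this asks for at most $(1-\varepsilon)n\mu(S)$ sources and $(1-\varepsilon)n\omega(S)$ targets. By weak convergence, no cell needs to be used twice once $n$ is large.

Now let $\varepsilon\to0$ sufficiently slowly with $n$. The measure $\Lambda_n$ that gives weight $1/n$ to each chosen tuple converges weakly to $\Lambda$. The measures $\mu_n',\omega_n'$ of the unused cells converge to $\mu-\mu_\Lambda$ and $\omega-\omega_\Lambda$.

Each tuple contains a source and a target whose labels are within $\varepsilon$. Since $\kappa(z,Tz)=\sqrt{u(z)v(z)}\ge c$, this pair has $\kappa>0$ for large $n$. Apply Proposition 1 separately to each tuple and to the unused cells. The combined plan has at most $n_0+n_1-n|\Lambda_n|$ atoms, and its cost is

$$D(\mu_n,\omega_n)+\int\Gamma(\mu_{\mathcal B},\omega_{\mathcal B})\,d\Lambda_n+\Gamma(\mu_n',\omega_n').$$

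The first term is $\overline{\mathrm{WFR}}{}^2(\mu_n,\nu_n)+o(1)$. The other two converge by continuity of $\Gamma$. ∎

### A.6 Proof of Theorem 3

*Proof. Below the threshold.* For $\eta\le0$, use Proposition 1. For $0<\eta<\eta^\star$, choose finitely many fractions whose terms in $\eta^\star$ sum to more than $\eta$.

For each such $p/k$, push $k^{-1}\mu|_{\{\alpha=p/k\}}$ forward to the blocks with $k$ sources and $p$ targets, all labelled $z$. Let $\Lambda$ be the sum of these measures. Then $|\Lambda|>\eta$, $\mu_\Lambda\le\mu$, and $\omega_\Lambda=\alpha\mu_\Lambda$. By (4), every value of $\Gamma$ in Lemma A.4 vanishes.

*Above the threshold.* Put $s=(\eta-\eta^\star)/3>0$, and choose an integer $Q>(|\mu|+|\nu|)/s$. For large $n$, at most $sn$ components have more than $Q$ cells. Define

$$f_\tau(t)=\max\{1/k:\ 1\le k\le Q,\ \theta_k(t)\le\tau\},$$

with value zero if the set is empty. This function is upper semicontinuous. As $\tau\downarrow0$, its limit is zero at irrational points and at most $1/k$ at a reduced fraction $p/k$. By dominated convergence, we can fix $\tau>0$ with $\int f_\tau(\alpha)\,d\mu<\eta^\star+s$.

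Let $\lambda=c\tau^3/(Q^2\log(2Q))$, with $c$ as in Lemma A.3. Consider a component with at most $Q$ cells, exactly $k$ sources, and defect below $\lambda$. Each of its sources satisfies $\theta_k(\alpha(z))\le\tau$, so the values of $f_\tau(\alpha)$ at its sources sum to at least one. By the portmanteau theorem, the number of such components is, for large $n$, at most

$$n\int f_\tau(\alpha)\,d\mu_n\le(\eta^\star+s)n.$$

At least $sn$ components therefore have defect at least $\lambda$. Every admissible plan has $\int\Delta\,dP\ge s\lambda$, and Lemma A.2 gives $\liminf_n\mathcal E_n(\eta)\ge cs\lambda>0$. ∎

### A.7 Proof of Theorem 4

*Proof of the lower bound.* Let $Q$ be the least power of two with $Q\ge4(|\mu|+|\nu|)/\eta$. At most $\eta n/4+o(n)$ components have more than $Q$ cells.

For a small constant $\varepsilon$, call a component *cheap* if it has at most $Q$ cells and its defect is below

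$$\lambda=\frac{\varepsilon}{Q^5\log(2Q)}.$$

Consider the cheap components whose size lies in $(L/2,L]$, where $L\le Q$ is a power of two. By Lemma A.3 and $\theta_L\le\theta_k$, every cell of such a component has its fold change in the closed set

$$S_L=\{t\in[0,\max\alpha]:\theta_L(t)\le\tau_L\},\qquad\tau_L=(C\varepsilon L^2/Q^5)^{1/3}.$$

For each $i$, the condition $\|it\|\le\tau_L$ defines a subset of this interval of length at most $C\tau_L$. So $S_L$ has length at most $CL\tau_L\le C\varepsilon^{1/3}(L/Q)^{5/3}$. The density of $\alpha_\#(\mu+\omega)$ is in $L^3$, and Hölder's inequality gives

$$(\mu+\omega)\{\alpha\in S_L\}\le C\varepsilon^{2/9}(L/Q)^{10/9}.$$

By the portmanteau theorem, the number of cheap components is at most

$$n\sum_{L=2,4,\dots,Q}\frac2L\,C\varepsilon^{2/9}\Big(\frac LQ\Big)^{10/9}+o(n)\le\frac{C\varepsilon^{2/9}}{Q}\,n+o(n).$$

For a suitable $\varepsilon$ independent of $\eta$, this is at most $\eta n/4+o(n)$. Hence at least $\eta n/2-o(n)$ components have defect at least $\lambda$. Lemma A.2 yields

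$$\liminf_n\mathcal E_n(\eta)\ge c\eta\lambda\ge c\,\frac{\eta^6}{\log(1/\eta)}.$$

This proves the lower bound. ∎

*Proof of the upper bound.* For every large integer $Q$, we construct a measure on blocks with mass of order $1/Q$ and cost $O(Q^{-6}/\log Q)$.

*A coordinate along the growth gradient.* Apply the implicit function theorem on the submanifold in the definition of graded growth. It gives a bounded open interval $I_0\subset(0,\infty)$, a cube $Y$ (a point in dimension one) with uniform probability measure $\pi$, and a Lipschitz map $\chi:I_0\times Y\to\mathcal X$ such that

$$\alpha(\chi(t,y))=t,\qquad\chi_\#(dt\otimes\pi)\le C\mu.$$

Fix a compact interval $I\subset I_0$ of positive length.

*Good fractions.* By the equidistribution of Farey fractions, the number of reduced fractions $p/k\in I$ with $Q/2<k\le Q$ is of order $Q^2$. For a constant $0<\varepsilon<1/4$, call such a fraction *good* if

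$$\|ip/k\|\ge4/k\qquad(1\le i\le\varepsilon Q).$$

A fraction that is not good satisfies $ip-jk=l$ for some integers with $1\le i\le\varepsilon Q$, $|j|\le Ci$, and $1\le|l|\le3$. For a solution to exist, $\gcd(i,j)$ must divide $l$. Given $(i,j,l)$, the denominator $k$ then lies in one residue class modulo $i/\gcd(i,j)\ge i/3$, and $k$ determines $p$. This leaves at most $4Q/i$ fractions.

Summing over $(i,j,l)$ shows that at most $C\varepsilon Q^2$ fractions are not good. We fix $\varepsilon$ so small that the number of good fractions is of order $Q^2$.

*Resistances.* Fix a good fraction, and put $R_i=1/\|ip/k\|$ for $1\le i<k$. Let $H=\sum_{m=1}^{k-1}1/m$. The residues $ip$ run through all nonzero classes modulo $k$, so

$$R_i\le k,\qquad\sum_{i=1}^{k-1}R_i\ge kH.$$

Put $s=\lfloor\varepsilon Q/2\rfloor$. The points $ip/k$ with $|i|\le s$ are pairwise at least $4/k$ apart on $\mathbb R/\mathbb Z$, and one of them is zero. Hence

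$$\sum_{i=1}^s(R_i+R_{k-i})\le2\sum_{m=1}^{k-1}\frac{k}{4m}=\frac{kH}{2}.$$

The indices $s<i<k-s$ therefore have total resistance at least $kH/2$. Since each $R_i\le k$, for large $Q$ they split into two consecutive runs $Z_1,Z_2$, each with total resistance at least $(k\log k)/5$.

Define $f_1,\dots,f_k\in[0,1]^2$ by

$$(f_i)_m=\frac{\sum_{j\in Z_m,\ j<i}R_j}{\sum_{j\in Z_m}R_j},\qquad m=1,2,$$

and let $d_i=f_i-k^{-1}\sum_jf_j$.

Each coordinate of $f_i$ is $0$ for the first $s$ indices and $1$ for the last $s$. Its mean thus lies in $[s/k,1-s/k]$. For every $i$, at least one coordinate of $f_i$ equals $0$ or $1$. Consequently,

$$\sum_{i=1}^kd_i=0,\qquad\frac\varepsilon4\le|d_i|_\infty\le1,\qquad\sum_{i=1}^{k-1}\frac{|d_{i+1}-d_i|^2}{R_i}=\sum_{m=1}^2\frac1{\sum_{j\in Z_m}R_j}\le\frac{C}{Q\log Q}. \tag{10}$$

*A random block.* Draw $\beta$ uniformly from $[0,1/5]^2$, and independently draw $y$ from $\pi$. Put

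$$t_i=\frac pk+\frac{\beta\cdot d_i}{Q^2},\qquad z_i=\chi(t_i,y),\qquad S_i=t_1+\dots+t_i,\quad S_0=0.$$

By (10), $S_k=p$. Each $t_i$ lies within $2/(5Q^2)$ of $p/k$ and has a probability density bounded by $CQ^2$. For $1\le i<k$,

$$|S_i-ip/k|\le k/Q^2\le1/k\le\|ip/k\|,\qquad\text{so}\qquad\|S_i\|\le2/R_i. \tag{11}$$

Define a step function on $[0,p)$ by $z(\tau)=z_i$ for $\tau\in[S_{i-1},S_i)$. Put $w_j=z(j-\frac12)$ for $1\le j\le p$. This defines a block $\mathcal B$.

Pairing $z(\tau)$ with $w_j$ for $\tau\in[j-1,j)$ gives a coupling $\Pi_{\mathcal B}$ of $\alpha\mu_{\mathcal B}$ and $\omega_{\mathcal B}$. The difference $z(\tau)-w_j$ is, up to sign, the sum of the jumps of $z(\cdot)$ between $\tau$ and $j-\frac12$. There are at most $1+1/\min\alpha$ such jumps. The jump at $S_i$ occurs in this sum for a set of $\tau$ of length $\|S_i\|$. Equations (10) and (11) thus give

$$\int|z-w|^2\,d\Pi_{\mathcal B}\le C\sum_{i=1}^{k-1}\|S_i\|\,|t_{i+1}-t_i|^2\le\frac{C}{Q^5\log Q}. \tag{12}$$

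*Packing the blocks.* Let $\Lambda$ be $\gamma Q^{-3}$ times the sum, over good fractions, of the laws of these random blocks. Here $\gamma>0$ is a small constant, and $|\Lambda|\asymp\gamma/Q$.

Distinct fractions with denominators at most $Q$ are at least $Q^{-2}$ apart. The intervals containing their values $t_i$ are therefore disjoint. The density bound on $t_i$ gives

$$\mu_\Lambda\le\gamma Q^{-3}\cdot Q\cdot CQ^2\,\chi_\#(dt\otimes\pi)\le C\gamma\mu.$$

Each source of a block supplies the label of at most $1+\max\alpha$ targets, so $\omega_\Lambda\le C\mu_\Lambda$. We can thus fix $\gamma$, independently of $Q$, so that

$$\rho:=\omega-\alpha\mu_\Lambda-\omega_\Lambda\ge0.$$

In particular, Lemma A.4 applies.

*The unused cells.* The measure $\Pi=\int\Pi_{\mathcal B}\,d\Lambda$ couples $\alpha\mu_\Lambda$ with $\omega_\Lambda$. By (12), its quadratic cost is at most $CQ^{-6}/\log Q$. Moreover,

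$$\alpha(\mu-\mu_\Lambda)=\rho+\omega_\Lambda,\qquad\omega-\omega_\Lambda=\rho+\alpha\mu_\Lambda.$$

The diagonal coupling of $\rho$ plus the transpose of $\Pi$ couples these two measures at the same cost. By (4), both terms in Lemma A.4 are $O(Q^{-6}/\log Q)$.

Finally, take $Q=\lfloor c/\eta\rfloor$, with $c$ small enough that $|\Lambda|>\eta$. ∎

### A.8 Proof of Proposition 5

*Proof.* Write $\alpha\equiv t$.

For the lower bound, choose $Q\asymp1/\eta$ as in the lower bound of Theorem 4. For large $n$, at least $\eta n/2$ components have at most $Q$ cells. Apply (9) to the whole of such a component, with $k$ sources and $p$ targets. The cut is zero, so

$$c/Q\le|kt-p|\le C\sqrt{Q\,\Delta(\mathcal C)}.$$

Thus $\Delta(\mathcal C)\ge cQ^{-3}$, and Lemma A.2 gives the lower bound $c\eta^4$.

For the upper bound, let $Q$ be a large integer. Dirichlet's theorem gives $1\le k\le Q$ and $p\ge1$ with $|kt-p|\le1/Q$. Bad approximability forces $k\ge cQ$. Let $\Lambda$ be the image of $\mu/(2Q)$ on blocks with $k$ sources and $p$ targets, all with the same label. By Lemma A.1, each block has

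$$\Gamma\le C(\sqrt{kt}-\sqrt p)^2\le CQ^{-3}.$$

The unused measures are $a\mu$ and $b\mu$, where $a=1-k/(2Q)\ge\frac12$ and $b=t-p/(2Q)>0$. Since $|ta-b|\le Q^{-2}$, they have $\Gamma\le CQ^{-4}$. Lemma A.4 with $Q=\lfloor|\mu|/(3\eta)\rfloor$ gives the upper bound $C\eta^4$. ∎

### A.9 Proof of Theorem 6

*Proof. Lower bound.* In the units of Appendix A.4, every carrier has $a_e=1/K$. Suppose that $k_j$ carriers end at target $j$, and put $y_j=K/\alpha(w_j)$. Their terminal weights sum to one, so the triangle inequality in $\mathbb R^{k_j}$ gives

$$\sum_{e\to j}\Big(\sqrt{\alpha(w_j)/K}-\sqrt{b_e}\Big)^2\ge\Big(\sqrt{k_j/y_j}-1\Big)^2\ge\frac{\|y_j\|^2}{9y_j^2}.$$

For the last inequality, the middle term equals $(k_j-y_j)^2/[y_j(\sqrt{k_j}+\sqrt{y_j})^2]$, which settles the case $k_j\le4y_j$. Otherwise the middle term exceeds one, while $\|y_j\|\le y_j$.

Summing over targets and applying Lemmas A.1 and A.2 yields

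$$\liminf_n\mathcal E_n^{(K)}\ge\frac{c}{K^2}\int\|K/\alpha\|^2\,d\omega.$$

The law of $1/\alpha$ under $\omega$ has a density. The integral is therefore positive for every $K$, and it tends to $|\omega|/12$ by the Riemann–Lebesgue lemma. Its infimum over $K\ge1$ is positive.

*Upper bound.* Partition $\mathcal X$ into finitely many $\mu$-continuity sets of positive mass and diameter at most $1/K$. To obtain one, start from a finer partition and merge each null piece with a nearby piece of positive mass. Such a piece exists because $\mathcal X$ is the support of $\mu$.

Within each piece $S$, distribute the carriers among the targets as evenly as possible. The ratio of sources to targets in $S$ tends to $\mu(S)/\omega(S)$, which equals $1/\alpha(w)+O(1/K)$ for all $w\in S$. For $K\ge2\max\alpha$ and large $n$, target $j$ thus receives $k_j\ge1$ carriers, with $k_j=K/\alpha(w_j)+O(1)$.

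Give each of these carriers the terminal weight $b_e=1/k_j$. Their total defect is at most

$$C\Big(\sqrt{\alpha(w_j)k_j/K}-1\Big)^2+\frac{C}{K^2}\le\frac{C}{K^2}.$$

By Lemma A.1, this plan costs at most $D(\mu_n,\omega_n)+C/K^2$ at the identity pose. Since $D(\mu_n,\omega_n)=\overline{\mathrm{WFR}}{}^2(\mu_n,\nu_n)+o(1)$, the upper bound follows. ∎
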